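# How Many Population Snapshots Does It Take to Learn Individual Interactions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete-event models explain a population through the interactions of its members, but the data are usually head counts taken many events apart. We determine how much such counts reveal. For mass-action networks of system size $\Omega$, sampled at intervals $\Delta$, we find the Hellinger distance between the observation laws of two networks up to constant factors. The result concerns the exact jump process and includes differences that no Gaussian approximation can see. It gives optimal rates for learning events with at most $k$ reactants and $k$ products. Along a generic trajectory, order $(\Omega\Delta)^{k-2}$ snapshots are necessary and sufficient. At equilibrium, with $\Delta$ fixed, the order is $\Omega^{2k-2}$. For a natural class of sparse networks, the dependence on $\Omega$ along generic trajectories disappears for every $k$. The Bayesian posterior attains all of these rates.

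## 1 Introduction

Molecules react, animals prey on one another, and people pass on infections. We rarely see these events. We see the size of each population from time to time, and a great many events take place between two measurements. Their sum is close to Gaussian, so it hides much of what the individual events were. A larger population gives a cleaner measurement of the average dynamics, but it may give a worse measurement of the mechanism.

Shen, Yang, Gao and Dong [1] proposed to learn the events from such measurements through a Gaussian approximation. In their gene regulation experiment, thousands of time steps were enough to predict state changes. Recovering the events took millions of steps and many initial states. This raises the question of how much data the events require, whatever algorithm is used.

In this paper, we answer that question for large populations. Theorem 1 identifies the statistical distance between two networks with an explicit seminorm of the difference of their rate constants. Theorem 2 shows that the posterior concentrates at the optimal rate in that seminorm. For events with at most $k$ reactants and $k$ products, the error in the rate constants after $\mathsf n$ snapshots has the following order.

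| Setting | Error |
|---|---|
| Generic trajectory | $\sqrt{(\Omega\Delta)^{k-2}/\mathsf n}$, sharp |
| Equilibrium, fixed $\Delta$ | $\sqrt{\Omega^{2k-2}/\mathsf n}$, sharp |
| Sparse network, generic trajectory | at most $\sqrt{1/\mathsf n}$ |

Thus $k=2$ is the largest order at which general interactions can be learned at a cost independent of the population size. Even pairwise interactions can cost $\Omega^2$ snapshots at equilibrium.

One line of earlier work studies identifiability from unlimited data. It covers the rate equation [2], the jump process [3] and the Langevin equation [4]. In particular, Faul, Hoessly and Xia [4] characterize when different networks have the same Langevin equation. In comparison, we find the amount of data that separates such networks.

Another line studies estimation from fully observed paths [5], through Gaussian or diffusion approximations [6, 7], or from pairs of snapshots through a projected Koopman operator [8]. In comparison, our lower bounds apply to every estimator that uses the exact counts, and our upper bounds match them.

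The closest quantitative results concern independent increments. Duval and Hoffmann [9] follow the information in a compound Poisson process across time scales. Duval [10] shows that matching moments can make jump laws indistinguishable under coarse sampling. Carpentier, Duval and Mariucci [11] measure the distance from small Lévy jumps to a Gaussian through third and fourth moments. The cost of a hidden moment is therefore known for constant rates, and our worst case along a generic trajectory is a perturbation of that kind. In comparison, we give two-sided bounds for interacting, state-dependent systems, in every direction and to every order. This requires smoothing estimates for lattice chains. First-order estimates of that type for equilibrium laws appear in [12].

## 2 Discrete Event Representation of Large Populations

A **library** on $M$ species is a list of $V$ distinct events $\alpha_v\to\beta_v$, where $\alpha_v\ne\beta_v\in\mathbb N^M$ and $|\alpha_v|,|\beta_v|\le k$. The *full library* contains all such events. A **network** is a vector $c\in[0,\infty)^V$. Zero entries are allowed, so learning $c$ includes learning which events occur. At system size $\Omega$, event $v$ changes the state $x$ by $s_v=\beta_v-\alpha_v$ at rate $c_vg_v(x)$, where

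$$g_v(x)=\Omega^{1-|\alpha_v|}\prod_i x_i(x_i-1)\cdots(x_i-\alpha_{v,i}+1).$$

As $\Omega$ grows, $x_t/\Omega$ follows the rate equation $\dot\phi=\sum_vc_v\phi^{\alpha_v}s_v$.

Let $\Lambda$ be the group generated by all the $s_v$, and let $\mathbb S$ be its real span. Conservation laws are allowed and correspond to $\mathbb S\ne\mathbb R^M$. A network is **spanning** if $\{s_v:c_v>0\}$ generates $\Lambda$. This prevents two networks from being told apart by a congruence such as parity.

For $\delta\in\mathbb R^V$ and a multi-index $m\neq0$, the **Kramers–Moyal coefficients** and the **Hamiltonian** are

$$D^\delta_m(x)=\sum_v\delta_vs_v^mg_v(x),\qquad H_\delta(z,p)=\sum_v\delta_vz^{\alpha_v}(e^{p\cdot s_v}-1).$$

The Langevin equation keeps only the coefficients with $|m|\le2$.

## 3 Methodology

We first compute the distance between two networks. We then turn it into rates of learning.

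### 3.1 Problem Definition

Fix a compact set $\Theta$ of spanning networks and a true network $c\in\Theta$. Fix $\phi_0\in(0,\infty)^M$ and $T>0$ such that the rate equation of $c$ has a solution $\phi$ on $[0,T]$. This solution stays positive.

A trajectory starts at $x_0=\lfloor\Omega\phi_0\rfloor$ and is observed at times $t_n=n\Delta$, where $\Delta=T/N$:

$$y_n=x_{t_n}+\sigma\nu_n,\qquad \nu_n\overset{\rm iid}\sim\mathcal N(0,I),\qquad 0\le n\le N.$$

After an explosion we record $y_n=\infty$. Write $\mathbf P_{c'}$ for the law of these observations under a network $c'$. For fixed $a_0,\sigma_0>0$, we work in the range

$$\Omega\ge\Omega_0,\qquad \Omega^{-1+a_0}\le\Delta\le\Delta_0,\qquad 0\le\sigma\le\sigma_0\sqrt{\Omega\Delta}.\tag{1}$$

This includes exact counts and sampling intervals that do not shrink with $\Omega$. Constants may depend on the library, on $\Theta,c,\phi_0,T,a_0,\sigma_0$, and on the exponent $K$ below. They do not depend on $\Omega,\Delta,\sigma$ or $c'$.

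Put $\epsilon=(\Omega\Delta)^{-1/2}$, $\gamma_t=x_0+\Omega(\phi_t-\phi_0)$ and $m_0=\max(V,2k)$. Define

$$\kappa_m(t,\xi)=\sqrt\Delta\,\epsilon^{|m|}D_m^\delta(\gamma_t+\sqrt\Omega\,\xi),\qquad
\rho(\delta)=\max_{1\le|m|\le m_0}\ \sup_{t\le T,\ \xi\in\mathbb S,\ |\xi|\le1}|\kappa_m(t,\xi)|.$$

The seminorm $\rho$ measures the coefficients of $\delta$ in the tube that the population visits. Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Theorem 1.** *For every $K\ge 1$ there are $C,\Delta_0,\Omega_0$ such that, in the range (1), every $c'=c+\delta\in\Theta$ satisfies*

$$C^{-1}\min\{1,\rho(\delta)\}-\Omega^{-K}\ \le\ h(\mathbf P_c,\mathbf P_{c'})\ \le\ C\min\{1,\rho(\delta)\}+\Omega^{-K}.$$

*Proof sketch.* We expand the difference of the two generators in lattice differences. A difference of order $j$ costs a factor $\epsilon^j$, because the chain smooths it either before or after the moment at which it acts. This gives the upper bound. For the lower bound, we build polynomial statistics whose means recover the $\kappa_m$ through a triangular system. The full proof is in the supplementary material.

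### 3.2 Learning Events from Discrete-Time Observations

We now observe $L$ independent trajectories, which gives $LN$ snapshots. Assume that $\Theta$ contains a neighborhood of $c$ in $[0,\infty)^V$. Let $\hat c$ be a draw from the posterior under the uniform prior on $\Theta$.

**Theorem 2.** *For every $K\ge1$ there are $C,\Delta_0,\Omega_0$ such that, in the range (1) and for $C\log(1/\Delta)\le L\le\Omega^K$,*

$$\rho(\hat c-c)\le C/\sqrt L\quad\text{with probability at least }0.9.$$

The proof is in the supplementary material. For fixed $\Delta$, the lower limit on $L$ is a constant.

For the rest of this section, assume that $\mathbb S=\mathbb R^M$. The seminorm then has a simple form.

**Lemma 1.** *Uniformly in $\delta$,*

$$\rho(\delta)^2\asymp\max_{|l|\le k,\ 1\le|m|\le m_0}\Omega^{1-|l|}(\Omega\Delta)^{1-|m|}\sup_{t\le T}\big|\partial_z^l\partial_p^mH_\delta(\phi_t,0)\big|^2.$$

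*Proof.* Consider the linear map that sends $z^\alpha$ to $\Omega^{-|\alpha|}\prod_i x_i(x_i-1)\cdots(x_i-\alpha_i+1)$. It sends $\partial_p^mH_\delta(z,0)$ to $D_m^\delta(x)/\Omega$. In one variable, with $x=\Omega\phi+\sqrt\Omega\xi$, it sends the formal series $e^{u\sqrt\Omega(z-\phi)}$ to

$$e^{-u\sqrt\Omega\phi}(1+u/\sqrt\Omega)^x=\exp\Big(\xi u+\sum_{j\ge2}\frac{(-1)^{j-1}u^j}{j}\big(\phi\,\Omega^{1-j/2}+\xi\,\Omega^{(1-j)/2}\big)\Big).$$

Taking products over coordinates, it sends $(\sqrt\Omega(z-\phi_t))^l$ to $\xi^l$ plus terms of lower degree with bounded coefficients. This triangular map and its inverse are bounded on polynomials of degree at most $k$. Finally, $\gamma_t-\Omega\phi_t$ is bounded, so the change of center affects only the constants. ∎

Define the **contact order** $r(\delta)$ as the least $|l|+|m|$ for which $\partial_z^l\partial_p^mH_\delta(\phi_t,0)$ is not identically zero in $t$. Thus $r(\delta)\ge3$ exactly when the two networks have the same drift, Jacobian and diffusion matrix along $\phi$.

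To bound the contact order, we use Doi's variables [13]:

$$H_\delta(z,p)=\sum_\alpha(ze^{-p})^\alpha B_\alpha(e^p),\qquad B_\alpha(w)=\sum_{v:\alpha_v=\alpha}\delta_v(w^{\beta_v}-w^\alpha).\tag{2}$$

If $\delta\ne0$, some $B_\alpha$ is a nonzero polynomial of degree at most $k$. It vanishes to order at most $k$ at $w=\mathbf 1$. Therefore

$$\partial_p^mH_\delta(\cdot,0)\text{ is a nonzero polynomial of degree}\le k\text{ for some }1\le|m|\le k.\tag{3}$$

In particular, $r(\delta)\le2k$. For the full library, the $B_\alpha$ range over all polynomials of degree at most $k$ that vanish at $\mathbf 1$.

Call $\delta$ *feasible* if $\delta_v\ge0$ whenever $c_v=0$. Let $r_c$ be the largest contact order of a nonzero feasible direction. We say that the *optimal error* is $\mathcal E$ if both of the following hold in the range of Theorem 2:

- $|\hat c-c|\le C\mathcal E$ with probability at least $0.9$.
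- Some $c'\in\Theta$ with $|c'-c|\ge\mathcal E/C$ gives a data law within $1/4$ of the true one in total variation.

The second property forces every estimator to err by $\mathcal E/2C$, with probability at least $3/8$, under $c$ or under $c'$.

**Corollary 1.** *Fix a sufficiently small $\Delta$. The optimal error is $\min\{1,\sqrt{\Omega^{r_c-2}/L}\}$. Testing $c$ against a fixed $c'\in\Theta$ with $r=r(c'-c)\ge2$ requires, and is possible with, order $\Omega^{r-2}$ trajectories.*

*Proof.* Lemma 1 gives $\rho(\delta)^2\asymp\Omega^{2-r(\delta)}$ for each fixed $\delta\neq0$. Two simple hypotheses need order $h^{-2}$ samples, so the testing claim follows from Theorem 1.

The feasible unit vectors form a compact set. On this set, the derivatives of order at most $r_c$ never all vanish. Hence $\rho(\delta)^2\ge\Omega^{2-r_c}|\delta|^2/C$ for feasible $\delta$, and Theorem 2 gives the upper bound.

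For the lower bound, move from $c$ by a small multiple of the stated error in a feasible direction of order $r_c$. Theorem 1 makes $Lh^2$ small, and the total variation between the data laws is at most $\sqrt L\,h$. ∎

Call $\phi$ **exciting** if no nonzero polynomial of degree at most $k$ vanishes along it. For the full library this holds for almost every $(c,\phi_0)$. Indeed, the Wronskian at $t=0$ of the monomials $\phi_t^\alpha$ is a polynomial in $(c,\phi_0)$. It is nonzero for pure decay with rationally independent rates.

**Corollary 2.** *Use the full library.*

*(a) If $\phi$ is exciting, the error of $\hat c$ is at most $C\min\{1,\sqrt{(\Omega\Delta)^{k-2}/(LN)}\}$. This is the optimal error when all $c_v>0$.*

*(b) If $\phi$ is an equilibrium, $\Delta$ is fixed and all $c_v>0$, the optimal error is $\min\{1,\sqrt{\Omega^{2k-2}/L}\}$.*

*(c) Suppose $\phi$ is exciting and, for each $\alpha$, the jumps $\{s_v:\alpha_v=\alpha,\ c_v>0\}$ form part of a basis of $\mathbb Z^M$. Then the error of $\hat c$ is at most $C/\sqrt{LN}$, whatever $k$ is.*

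*Proof.* (a) By (3), Lemma 1 and compactness,

$$\rho(\delta)^2\ge\Omega(\Omega\Delta)^{1-k}|\delta|^2/C\asymp N(\Omega\Delta)^{2-k}|\delta|^2.$$

The direction with $H_\delta=(e^{p_1}-1)^k$ attains this order. Conclude as in Corollary 1.

(b) By (2), there is a direction with $H_\delta=(z_1e^{-p_1}-\phi_{0,1})^k(e^{p_1}-1)^k$. Its contact order is $2k$.

(c) By the same compactness argument, it suffices to show that a feasible $\delta$ vanishes if $\partial_p^mH_\delta(\phi_t,0)\equiv0$ for $|m|\le2$. Since $\phi$ is exciting, such a $\delta$ satisfies $\sum_{v:\alpha_v=\alpha}\delta_vs_v^m=0$ for each $\alpha$ and $1\le|m|\le2$.

Fix $\alpha$, and choose lattice coordinates in which its active jumps are the first $j$ unit vectors. For $s=(s^{(1)},\dots,s^{(M)})$, put $\bar s=\sum_{i\le j}s^{(i)}$ and

$$q(s)=\sum_{i\le j}s^{(i)}(s^{(i)}-1)+\bar s(\bar s-1)+\sum_{i>j}(s^{(i)})^2.$$

On $\mathbb Z^M$, this polynomial is nonnegative and vanishes only at $0$ and at the active jumps. The identity $\sum_{v:\alpha_v=\alpha}\delta_vq(s_v)=0$ and feasibility force $\delta_v=0$ for inactive events. Linear independence then gives $\delta_v=0$ for active events. ∎

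The lower bounds persist under two other ways of collecting data. The proof is in the supplementary material.

**Corollary 3.** *Let $c+\delta\in\Theta$, and consider experiments with $\mathsf n\le\Omega^K$ steps of length $\Delta$.*

*(a) Suppose the state may be reset adaptively before each step, with concentrations in a fixed compact subset of $(0,\infty)^M$. If $H_\delta=b(e^{p_1}-1)^k$, the data laws satisfy $h^2\le C\mathsf n\,b^2(\Omega\Delta)^{2-k}+\Omega^{-K}$.*

*(b) Suppose $\Delta$ is fixed, $\phi$ is a linearly stable equilibrium and $r(\delta)\ge3$. The laws of one uninterrupted trajectory satisfy $h^2\le C\mathsf n\,\Omega^{2-r(\delta)}$.*

## 4 Examples

### 4.1 Networks with the same Langevin equation

Example 1.1 of [4] gives two networks with identical Langevin equations. Their rates for $\emptyset\to X$, $\emptyset\to2X$ and $\emptyset\to3X$ differ by $(3,-3,1)$, so $H_\delta=(e^p-1)^3$. Theorem 1 and Lemma 1 show that order $\max\{1,\Omega\Delta^2\}$ trajectories are necessary and sufficient to distinguish them.

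### 4.2 The cost of equilibrium

Consider the following networks, with each rate used in both directions:

$$\mathrm A:\ \ \emptyset\overset{1}\rightleftharpoons X,\quad\emptyset\overset{1}\rightleftharpoons2X,\qquad\qquad \mathrm B:\ \ \emptyset\overset{3}\rightleftharpoons X,\quad X\overset{2}\rightleftharpoons2X.$$

Individuals arrive and leave in pairs in A, whereas they reproduce and compete in B. Both have rate equation $\dot\phi=3-\phi-2\phi^2$, and

$$H_{\rm A}-H_{\rm B}=(ze^{-p}-1)^2(e^p-1)^2.$$

Fix a small $\Delta$. From any $\phi_0\ne1$, the contact order is $2$, so a bounded number of snapshots separates the networks. At the equilibrium $\phi_0=1$, it is $4$. Order $\Omega^2$ snapshots are then necessary, even with exact counts and one long trajectory.

This example also shows why we assume spanning. Lower the rates of $\emptyset\rightleftharpoons X$ by one in both networks. Then $H_{\rm A}-H_{\rm B}$ is unchanged, but A now conserves parity and B does not.

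## 5 Conclusions

The information that population counts carry about individual interactions is determined by the derivatives of $H_\delta$ along the observed trajectory. Each further derivative in the state costs a factor $\Omega$ in data. Each further derivative in the jump variable costs a factor $\Omega\Delta$, the order of the number of events between snapshots.

The results assume that all species are observed, that the initial state and noise level are known, and that $\Delta$ is below a constant. We have not tracked how the constants depend on $M$ and $k$, and we make no claim about the cost of computing the posterior.

## Broader Impact

Lemma 1 can be evaluated before an experiment is run. It indicates when perturbing a system or sampling it faster is worth more than observing it longer. It also identifies cases in which a good fit to population data is weak evidence for a mechanism.

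## Supplementary Material

### Preliminaries

A quantity is *negligible* if it is $O(\Omega^{-K'})$, where $K'$ may be prescribed in advance. We write $\eta$ for such quantities. By (1), a sufficiently high power of $\epsilon$ is negligible. We take $\Delta_0\le1/2$ and abbreviate $\rho=\rho(\delta)$.

**A fixed function space.** Every $\kappa_m$ lies in the span $\mathcal F$ of the functions $\phi_t^j\xi^l$ on $[0,T]\times\mathbb S$, with $|j|,|l|\le k$. This is a finite-dimensional space of analytic functions, independent of $\Omega$ and $\Delta$. Give it the supremum norm $|\cdot|$ over $t\le T$ and $|\xi|\le1$. This norm controls the coefficients in $\xi$ and their time derivatives.

By interpolation on $\{0,s_1,\dots,s_V\}$, every monomial of degree above $m_0$ agrees there with a combination of monomials of degrees $1,\dots,m_0$. Hence $|\kappa_m|\le C_m\rho$ for all $m\ne0$.

Let $e(t)$ be the vector of the $\kappa_m(t,0)$ with $|m|=1$, and let $\rho_1=\sup_t|e(t)|$. For $|m|=1$, the function $\kappa_m(t,\xi)-\kappa_m(t,0)$ has bounded norm. For $|m|\ge2$, we have $|\kappa_m|\le C\Delta^{-1/2}$. Thus

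$$\rho_1\le C\rho,\qquad \rho\le\rho_1+C\Delta^{-1/2}\le C\sqrt\Omega.\tag{4}$$

**Clamping the rates.** Choose compact boxes $Q_0\subset\operatorname{int}Q_1$ in $(0,\infty)^M$, with $\phi([0,T])\subset\operatorname{int}Q_0$. Let $\mathrm{cl}$ be a smooth map from $\mathbb R^M$ into a compact subset of $(0,\infty)^M$ that has bounded derivatives and is the identity on $Q_1$. Put $a_v(x)=g_v(\Omega\,\mathrm{cl}(x/\Omega))/\Omega$. Then

$$a_v\ge1/C,\qquad|\partial^ja_v|\le C_j\Omega^{-|j|}\le C_j\epsilon^{2|j|}.\tag{5}$$

The *clamped chain* has rates $\Omega c'_va_v$ on $x_0+\Lambda$. It can be coupled to the original chain until it leaves $\Omega Q_1$. For the clamped chain, $\xi_t=(x_t-\gamma_t)/\sqrt\Omega$ satisfies

$$\xi_t=\int_0^t\big(e(u)+F(u,\xi_u)\big)\,du+Z_t.\tag{6}$$

Here $F$ is $C$-Lipschitz in $\xi$, and $|F(u,0)|\le C\Omega^{-1/2}$. The martingale $Z$ has jumps of size $O(\Omega^{-1/2})$ at total rate $O(\Omega)$. Hence $\sup_t|Z_t|$ has bounded moments of every order.

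If $\rho_1$ is bounded, Gronwall's inequality gives the same for $\sup_t|\xi_t|$. The chain then leaves $\Omega Q_0$ with negligible probability. In that case we may work with the clamped chain throughout.

### Proof of the upper bound in Theorem 1 through Lemmas 2–4

Fix $\theta\in[0,1]$ and put $\bar c=c+\theta\delta$. Rescale one sampling interval to $u\in[0,1]$. With $\tau_vf(x)=f(x+s_v)$, the clamped generator is

$$\mathcal L=\epsilon^{-1}\sum_v\sqrt{\bar c_v}\,a_v\nabla_v,\qquad\nabla_v=\sqrt{\bar c_v}\,\epsilon^{-1}(\tau_v-1).$$

Let $P_u=e^{u\mathcal L}$. The $\nabla_v$ commute, and $\nabla^j$ denotes a product of $|j|$ of them.

Call a function $b$ on $\mathbb R^M$ a *symbol* if $|\partial^jb|\le C_j\epsilon^{|j|}$ for all $j$, uniformly in all parameters. Symbols are closed under products, fixed shifts and the $\nabla_v$. Direct calculation gives

$$\nabla_v(bf)=(\tau_vb)\nabla_vf+(\nabla_vb)f,\tag{7}$$

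$$[\mathcal L,\nabla_w]=-\sum_v\sqrt{\bar c_v}\,\frac{\tau_wa_v-a_v}{\epsilon^2}\,(\sqrt{\bar c_w}+\epsilon\nabla_w)\nabla_v.\tag{8}$$

The fraction in (8) is a symbol by (5). The first lemma is Bernstein's classical gradient method, applied on the lattice.

**Lemma 2.** *For bounded $f$ and $0<u\le1$, we have $|\nabla^jP_uf|\le C_ju^{-|j|/2}(P_uf^2)^{1/2}$ pointwise.*

*Proof.* Let $G_i=\sum_{v_1,\dots,v_i}(\nabla_{v_1}\cdots\nabla_{v_i}P_uf)^2$. For any bounded $g$,

$$\mathcal L(g^2)-2g\mathcal Lg=\sum_va_v(\nabla_vg)^2.$$

By (7) and (8), the commutator of $\mathcal L$ with $i$ differences is a sum of products of at most $i+1$ differences, with bounded coefficients. Young's inequality and (5) therefore give, for some $a_*>0$,

$$(\partial_u-\mathcal L)G_i\le-a_*G_{i+1}+C\sum_{i'\le i}G_{i'}.$$

Fix $d\ge\max(1,|j|)$. Put $\vartheta=\min(1,a_*/d)$ and $\Phi_u=\sum_{i\le d}(\vartheta u)^iG_i$. The negative terms absorb the derivatives of the weights, so $(\partial_u-\mathcal L)\Phi\le C\Phi$. Hence $\Phi_u\le e^{Cu}P_uf^2$. ∎

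Start the step at $x$, and let $\pi_u=P_u(x,\cdot)$. Let $\omega$ solve $\dot\omega=\epsilon^{-2}\sum_v\bar c_va_v(\omega)s_v$ with $\omega_0=x$. Put $\chi_u(y)=\epsilon(y-\omega_u)$. The argument following (6) shows that $\chi_u$ has bounded moments of every order under $\pi_u$.

Let $\mathcal A_d$ consist of sums of boundedly many operators $b\chi_u^l\nabla^j$, where $b$ is a symbol and $|l|+|j|\le d$.

**Lemma 3.** *For $W\in\mathcal A_d$, bounded $f$ and $0<t\le1$, we have $|\pi_tWf|\le Ct^{-d/2}\|f\|_{L^2(\pi_t)}$.*

*Proof.* The map $\mathcal D=\partial_u+[\mathcal L,\cdot\,]$ obeys the Leibniz rule. On a coordinate of $\chi$, it gives

$$\mathcal D\chi^{(i)}=\sum_vs_{v,i}\Big(\bar c_v\,\frac{a_v-a_v(\omega_u)}\epsilon+\sqrt{\bar c_v}\,a_v\nabla_v\Big).$$

At the point $y$, the fraction equals $\chi\cdot\epsilon^{-2}\int_0^1\partial a_v(\omega_u+\lambda(y-\omega_u))\,d\lambda$. The coefficient of $\chi$ is a symbol, so $\mathcal D\chi^{(i)}\in\mathcal A_1$. Together with (7) and (8), this yields

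$$\mathcal D(\chi^l\nabla^j)\in\mathcal A_d+\sum_v\mathcal A_d\nabla_v\qquad\text{when }|l|+|j|\le d.\tag{9}$$

For $\varsigma>0$, put $\|f\|_t=\|f\|_{L^2(\pi_t)}+\varsigma\|f\|_\infty$ and

$$\mu(t)=\max_{|l|+|j|\le d}\ \sup_{f\ne0}\frac{|\pi_t\chi_t^l\nabla^jf|}{\|f\|_t}.$$

This function is bounded for fixed $\epsilon$ and $\varsigma$. Formula (7) lets us move symbols to the right of all differences, where they multiply $f$. Hence $|\pi_tWf|\le C\mu(t)\|f\|_t$ for every $W\in\mathcal A_d$.

For $W_u=\chi_u^l\nabla^j$, differentiating $\pi_uW_uP_{t-u}f$ gives

$$\pi_tW_tf=W_0P_tf(x)+\int_0^t\pi_u(\mathcal DW_u)P_{t-u}f\,du.$$

By Lemma 2, Cauchy–Schwarz and the moments of $\chi$, the first term and the integral over $[0,t/2]$ are at most $Ct^{-d/2}\|f\|_t$. Lemma 2 also gives

$$\|\nabla_vP_{t-u}f\|_u\le C(t-u)^{-1/2}\|f\|_t.$$

Using (9) on $[t/2,t]$, we obtain

$$\mu(t)\le Ct^{-d/2}+C\int_{t/2}^t\mu(u)(t-u)^{-1/2}\,du.$$

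Thus the finite number $\mu^*=\sup_te^{-\lambda t}t^{d/2}\mu(t)$ satisfies $\mu^*\le C+C\lambda^{-1/2}\mu^*$. A large fixed $\lambda$ gives $\mu^*\le C$, independently of $\varsigma$. Let $\varsigma\to0$. ∎

Use Lemma 2 when $u\le1/2$ and Lemma 3 when $u\ge1/2$. For all $u\in[0,1]$, all $W\in\mathcal A_d$ and any fixed finite combination $\mathcal U$ of lattice shifts, we get

$$|\pi_uWP_{1-u}f|\le C\|f\|_{L^2(\pi_1)},\qquad|\pi_uW\mathcal UP_{1-u}f|\le C\|f\|_\infty.\tag{10}$$

The second bound uses that shifts commute with differences and preserve the supremum norm.

**Lemma 4.** *For $x\in\Omega Q_0$, put*

$$A(x)=\max_{1\le|m|\le m_0}\ \sup_{u\le1,\ \chi\in\mathbb S,\ |\chi|\le1}\Delta\epsilon^{|m|}\,|D^\delta_m(\omega_u+\chi/\epsilon)|.$$

*Then $|\partial_\theta P_1f(x)|\le CA(x)\|f\|_{L^2(\pi_1)}+\eta\|f\|_\infty$.*

*Proof.* Duhamel's formula gives

$$\partial_\theta P_1f(x)=\int_0^1\pi_u\Big(\Delta\sum_v\delta_v\,\Omega a_v\,(\tau_v-1)\Big)P_{1-u}f\,du.$$

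For small $\Delta_0$, we have $\Omega a_v=g_v$ unless $|\chi_u|\ge\sqrt\Omega/C$. So we may replace $\Omega a_v$ by $g_v$ at cost $\eta\|f\|_\infty$.

By compactness, there is $c_*>0$ such that, in every network of $\Theta$, the events with rate constant at least $2c_*$ generate $\Lambda$. Since $\bar c$ dominates $c/2$ or $c'/2$, the events in $I=\{w:\bar c_w\ge c_*\}$ generate $\Lambda$. As $\Lambda$ is free, there is a homomorphism $\iota:\Lambda\to\mathbb Z^I$ with $s=\sum_w\iota_w(s)s_w$. Fix one for each of the finitely many possible sets $I$.

Put $\mathsf d_w=\tau_w-1=\epsilon\nabla_w/\sqrt{\bar c_w}$ for $w\in I$. Taylor's formula for the Laurent polynomial $\tau_v=\prod_w(1+\mathsf d_w)^{\iota_w(s_v)}$ gives

$$\tau_v-1=\sum_{1\le|j|<J}\binom{\iota(s_v)}j\mathsf d^j+\sum_{|j|=J}\mathsf d^j\,\mathcal U_{v,j},$$

where the $\mathcal U_{v,j}$ are fixed finite combinations of shifts.

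The binomial coefficient is a polynomial in $s_v$ of degree at most $|j|$, with no constant term. After summing over $v$, the coefficient of $\nabla^j$ is therefore a bounded combination of the $\Delta\epsilon^{|m|}D_m^\delta$ with $1\le|m|\le\min(|j|,m_0)$. On $\mathbb S$, it is a polynomial in $\chi$ with coefficients $O(A(x))$. The first bound in (10) handles these terms.

In the remainder, $\Delta g_v$ is $\epsilon^{-2}$ times a polynomial in $\chi$ with bounded coefficients. The second bound in (10) shows that the remainder contributes $O(\epsilon^{J-2})\|f\|_\infty$. Take $J$ large. ∎

*Proof of the upper bound.* We may assume $\rho\le1$. Adding noise cannot increase $h$, so we may also assume $\sigma=0$. Let $\mathbf P^\theta$ be the law of the snapshots of the clamped chain with rates $c+\theta\delta$.

In step $n$, the function $(\omega-\gamma)/\sqrt\Omega$ follows the drift in (6), starting from $\xi_{t_n}$. It is therefore bounded by $C(1+|\xi_{t_n}|)$, and

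$$A(x_{t_n})\le C\sqrt\Delta\,\rho\,(1+|\xi_{t_n}|)^k.\tag{11}$$

Let $f$ be a bounded function of all snapshots. Let $f_n$ be its conditional expectation under $\mathbf P^\theta$ given the snapshots up to $t_n$. Differentiate the product of transition kernels. The derivative of kernel $n$ acts on $f_{n+1}$, which we may replace by $f_{n+1}-f_n$ because that derivative annihilates constants.

Apply Lemma 4 when $x_{t_n}\in\Omega Q_0$, and the trivial bound $C\epsilon^{-2}\|f\|_\infty$ otherwise. Cauchy–Schwarz and orthogonality of martingale increments give

$$|\partial_\theta\mathbf P^\theta f|\le C\Big(\sum_n\mathbf E^\theta\big[A(x_{t_n})^2;\,x_{t_n}\in\Omega Q_0\big]\Big)^{1/2}\|f\|_{L^2(\mathbf P^\theta)}+\eta\|f\|_\infty.\tag{12}$$

By (11), the sum is at most $C\rho^2$.

Regard the laws as mass functions, and put

$$w=\frac{\mathbf P^\theta-\mathbf P^0}{\mathbf P^\theta+\mathbf P^0},\qquad\psi(\theta)=\sum w^2(\mathbf P^\theta+\mathbf P^0)\ \ge\ h^2(\mathbf P^\theta,\mathbf P^0).$$

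The function $\psi$ is Lipschitz, with $\psi'=(\partial_\theta\mathbf P^\theta)(2w-w^2)$ almost everywhere. Since $|2w-w^2|\le3|w|\le3$, inequality (12) gives $\psi'\le C\rho\sqrt\psi+\eta$. As $\psi(0)=0$, we conclude that $\max\psi\le C\rho^2+\eta$. ∎

### Proof of the lower bound in Theorem 1 through Lemmas 5 and 6

The first lemma treats networks whose mean paths separate.

**Lemma 5.** *There are constants $R,b>0$ with the following properties. For every $n$,*

$$\mathbf P_c\big(|y_n-\gamma_{t_n}|>bR\sqrt\Omega\big)\le1/8.$$

*If $\rho_1>R$, then for some $n$,*

$$\mathbf P_{c'}\big(|y_n-\gamma_{t_n}|\le bR\sqrt\Omega\big)\le(R/\rho_1)^2/8.$$

*Proof.* Suppose $\rho_1>R\ge1$, and let $\bar\xi$ solve (6) with $Z=0$. Equivalence of norms on $\mathcal F$ gives

$$\rho_1\le C\sup_t\Big|\int_0^te\Big|\le C\big(1+\sup_t|\bar\xi_t|\big).$$

By Gronwall's inequality, $\bar\xi$ is $C\rho_1$-Lipschitz. Choose $b$ small, then $R$ large and $\Delta_0$ small. There is then a first $n$ with $|\bar\xi_{t_n}|\ge2b\rho_1$, and $|\bar\xi|\le3b\rho_1$ on $[0,t_n]$. By (4), we may take $b$ so small that $|\xi_t|\le4b\rho_1$ implies $x_t\in\Omega Q_0$.

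Gronwall's inequality also gives $\sup|\xi-\bar\xi|\le C\sup|Z|$. Outside an event of probability $C/(b\rho_1)^2$, both this difference and $\sigma|\nu_n|/\sqrt\Omega$ are less than $b\rho_1/2$. The original and clamped chains then agree up to $t_n$, and $|y_n-\gamma_{t_n}|>b\rho_1\sqrt\Omega$. This proves the second claim for large $R$. The first follows from Chebyshev's inequality under $c$. ∎

Fix this $R$. It does not depend on $\Delta$. Write $\mathbf E$ and $\mathbf E'$ for expectations under the clamped chains with rates $c$ and $c'$.

**Lemma 6.** *There is a family of boundedly many statistics $U$ of one observed trajectory, not depending on $c'$, such that whenever $\rho_1\le R$,*

$$\mathbf E'U^2\le C(1+\rho)^2,\qquad\max_U|\mathbf E'U-\mathbf EU|\ge\rho/C-\eta.$$

*Proof.* We construct the statistics for exact counts and add the noise at the end.

*Step 1: compensated moments.* In step $n$, put $\xi=\xi_{t_n}$, $t=t_n+u\Delta$ and $\zeta_u=(\xi_t-\xi)/\sqrt\Delta$. By (6), both $\xi$ and $\zeta_u$ have bounded moments of every order. Up to negligible errors from clamping, the generator under $c$ acts on polynomials $f(\xi,\zeta)$ by

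$$\mathcal G_uf=\sum_{m\ne0}\frac{\Delta\epsilon^{|m|}}{m!}D_m^c\big(\gamma_t+\sqrt\Omega(\xi+\sqrt\Delta\zeta)\big)\,\partial_\zeta^mf-\Delta\epsilon\,\dot\gamma_t\cdot\partial_\zeta f.$$

Under $c'$, there is the additional term

$$\sqrt\Delta\sum_{m\ne0}\frac{\kappa_m(t,\xi+\sqrt\Delta\zeta)}{m!}\,\partial_\zeta^mf.\tag{13}$$

In $\mathcal G_u$, the coefficient of $(\xi+\sqrt\Delta\zeta)^l\partial_\zeta^m$ is $O(\epsilon^{|l|+|m|-2}\Delta^{|l|/2})$. When $l=0$ and $|m|=1$, the centering improves this to $O(\Delta\epsilon)$.

Write $\mathcal G=\mathcal G^0+\epsilon\mathcal G^1$, where $\mathcal G^0$ contains the terms with $|l|+|m|=2$. Both parts have bounded coefficients. The operator $\mathcal G^0$ does not raise total degree. Up to $O(\sqrt\Delta)$, it is a pure second-order operator whose coefficients depend only on time.

Fix $m$ with $1\le|m|\le m_0$. Solve backward in $u$ the finite-dimensional linear equations

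$$(\partial_u+\mathcal G^0)f^{(0)}=0,\quad f^{(0)}_1=\zeta^m;\qquad(\partial_u+\mathcal G^0)f^{(i+1)}=-\mathcal G^1f^{(i)},\quad f_1^{(i+1)}=0.$$

For large $J$, the polynomial $f=\sum_{i<J}\epsilon^if^{(i)}$ makes the coefficients of $(\partial_u+\mathcal G)f$ negligible. Moreover, $f_u$ is the sum of three parts:

- the monomial $\zeta^m$;
- a polynomial in $\zeta$ of degree below $|m|$, with bounded coefficients;
- a polynomial with coefficients $O(\sqrt\Delta+\epsilon)$.

Put $\Psi_{n,m}=\zeta_1^m-f_0(\xi,0)$. Apply Dynkin's formula under $c'$, using (13). Replacing the arguments of each $\kappa_{m'}$ by $(t_n,\xi)$ changes it by $O(\sqrt\Delta\rho)$ in every moment norm. We obtain

$$\Delta^{-1/2}\,\mathbf E'[\Psi_{n,m}\mid x_{t_n}]=\kappa_m(t_n,\xi_{t_n})+O\big(\rho_{<m}+(\sqrt\Delta+\epsilon)\rho+\eta\big),\tag{14}$$

where the error is measured in any fixed moment norm. Here $\rho_{<m}=\max_{1\le|m'|<|m|}|\kappa_{m'}|$, which is zero when $|m|=1$.

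*Step 2: the tube is explored.* For $q,q'\in\mathcal F$, put

$$\langle q,q'\rangle=\Delta\sum_{n<N}\mathbf E'\big[(qq')(t_n,\xi_{t_n})\big].$$

We claim that $\langle q,q\rangle\ge|q|^2/C$.

Consider any sequence with $\Omega\to\infty$, $c'\in\Theta$, $\rho_1\le R$ and $t\in[T/2,T]$. Pass to a subsequence along which $c'\to c^*$ and both $e$ and $t$ converge. The jumps of $Z$ tend to zero uniformly. Its predictable covariation converges to the integral of $\sum_vc^*_v\phi_u^{\alpha_v}s_vs_v^\top$, which is positive definite on $\mathbb S$.

By the martingale central limit theorem [14, Theorem 7.1.4], $Z$ converges to the Gaussian martingale with this covariation. The function $F$ in (6) converges locally uniformly to a linear function of $\xi$. Hence $\xi_t$ converges to a nondegenerate Gaussian on $\mathbb S$.

A nonzero polynomial has a positive second moment under such a law. Compactness and Fatou's lemma therefore give, for large $\Omega$ and $t\ge T/2$,

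$$\mathbf E'q(t,\xi_t)^2\ge C^{-1}\sup_{\xi\in\mathbb S,\,|\xi|\le1}q(t,\xi)^2.$$

By analyticity, the integral of this supremum over $[T/2,T]$ is the square of a norm on $\mathcal F$. Its Riemann sum has error $O(\Delta|q|^2)$. This proves the claim for small $\Delta_0$.

*Step 3: the statistics.* Let $q$ range over a basis of $\mathcal F$ made of functions $\phi_t^j\xi^l$. For $1\le|m|\le m_0$, set

$$U_{q,m}=\sqrt\Delta\sum_{n<N}q(t_n,\xi_{t_n})\Psi_{n,m}.$$

The martingale part of this sum has a bounded second moment. By (14), the predictable part has $L^2$ norm $O(\rho+\eta)$. This proves the second-moment bound.

Formula (14) also shows that $\mathbf EU_{q,m}$ is negligible. It shows that $\mathbf E'U_{q,m}$ equals $\langle q,\kappa_m\rangle$ up to the error in (14). Step 2 now gives

$$|\kappa_m|\le C\Big(\max_U|\mathbf E'U-\mathbf EU|+\rho_{<m}+(\sqrt\Delta+\epsilon)\rho+\eta\Big).$$

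Induction on $|m|$ removes $\rho_{<m}$. For small $\Delta_0$ and large $\Omega_0$, the term $C(\sqrt\Delta+\epsilon)\rho$ is at most $\rho/2$ and can be absorbed. This proves the separation of means.

*Step 4: noise.* Each term $q\Psi_{n,m}$ is a polynomial $Y_n(x_{t_n},x_{t_{n+1}})$. Replace it by

$$\hat Y_n=\mathbf E_{\nu',\nu''}\,Y_n(y_n+\mathrm i\sigma\nu',\ y_{n+1}+\mathrm i\sigma\nu''),$$

where $\nu',\nu''$ are independent standard Gaussian vectors and $\mathrm i^2=-1$. Every nonconstant monomial in $\nu+\mathrm i\nu'$ has mean zero. So $\hat Y_n$ is conditionally unbiased for $Y_n$ given the path.

In the variables $(\xi,\zeta)$, the noise has bounded size by (1). The errors $\hat Y_n-Y_n$ thus have bounded second moments. They are uncorrelated when their indices differ by more than one. The replacement therefore preserves the mean of $U_{q,m}$ and adds $O(N\Delta)=O(1)$ to its variance. ∎

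*Proof of the lower bound.* If $\rho_1>R$, Lemma 5 gives total variation at least $3/4$. Otherwise, combine Lemma 6 with the Cauchy–Schwarz bound

$$|\mathbf E'U-\mathbf EU|\le h\cdot\big(2\,\mathbf E'U^2+2\,\mathbf EU^2\big)^{1/2}$$

for the clamped laws. Removing the clamping changes $h$ negligibly. ∎

### Proof of Theorem 2

We follow Le Cam's testing argument for posteriors [15]. Let $\Pi$ be the prior, and let $\mathcal B=\{c'\in\Theta:\rho\le b_0/\sqrt L\}$. By Theorem 1, a small $b_0$ makes the data law of every $c'\in\mathcal B$ lie within $0.01$ of the true law in total variation.

For all sufficiently small $\theta>0$, we have $c+\theta(\Theta-c)\subset\Theta$. Since $\rho$ is homogeneous, scaling about $c$ gives

$$\Pi(\rho\le\lambda)\le C(\lambda\sqrt L)^V\,\Pi(\mathcal B)\qquad\text{for }\lambda\ge1/\sqrt L.\tag{15}$$

Together with (4), this implies $\Pi(\mathcal B)\ge\Omega^{-C}$. Negligible errors thus remain negligible after multiplication by $L/\Pi(\mathcal B)$.

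Let $\mathcal O=\{\rho>A_0/\sqrt L\}$, where $A_0$ is a large constant. Let $\mathcal R$ be the rejection region of any test. On $\mathcal R^c$, replace the true data law by its mixture over $\mathcal B$ and apply Bayes' formula. This gives

$$\Pr(\hat c\in\mathcal O)\le\mathbf P_c^{\otimes L}(\mathcal R)+0.01+\frac1{\Pi(\mathcal B)}\int_{\mathcal O}\mathbf P_{c'}^{\otimes L}(\mathcal R^c)\,d\Pi(c').\tag{16}$$

We take $\mathcal R$ to be the union of the following rejection regions.

*Alternatives with $\rho_1\le R$.* Divide them into shells $\lambda<\rho\le2\lambda$, where $\lambda=2^iA_0/\sqrt L$. By (4), only $\lambda\le C\Delta^{-1/2}$ occurs.

On a shell, Lemma 6 gives a mean gap of at least $\lambda/C$ for some $U$, with variance at most $C(1+\lambda)^2$. Average each $U$ over blocks of order $\min(1,\lambda)^{-2}$ trajectories, and compare the median of these averages with $\mathbf EU$. By Chebyshev's and Hoeffding's inequalities, both error probabilities are at most $C\exp(-L\min(1,\lambda)^2/C)+\eta$.

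By (15), these shells contribute to (16) at most

$$C\sum_{i\ge0}(2^iA_0)^Ve^{-4^iA_0^2/C}+C\log(1/\Delta)\,(L/\Delta)^{V/2}e^{-L/C}+\eta.$$

*Alternatives with $\rho_1>R$.* Reject if, for some $n$, at least half of the trajectories have $|y_n-\gamma_{t_n}|>bR\sqrt\Omega$. By Lemma 5, the error under $c$ is at most $(N+1)2^{-L/2}$. The error under $c'$ is at most $2^{-L/2}(R/\rho_1)^L$.

On the shell $2^iR<\rho_1\le2^{i+1}R$, inequality (4) gives $\rho\le C2^i\Delta^{-1/2}$. The contribution to (16) is therefore at most

$$(N+1)2^{-L/2}+C(L/\Delta)^{V/2}\,2^{-L/2}\sum_{i\ge0}2^{i(V-L)}.$$

Both contributions are below $0.04$ when $A_0$ and $L/\log(1/\Delta)$ are sufficiently large. ∎

### Proof of Corollary 3

(a) Choose $Q_0$ to contain the permitted concentrations. In each step, the chain leaves $\Omega Q_1$ with negligible probability. The rule for choosing resets does not depend on $\theta$. So (12) still holds, with the reset states as the starting states.

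For the stated $\delta$, the coefficient $D_m^\delta$ vanishes when $|m|<k$. It is a constant of size $O(|b|\Omega)$ otherwise. Hence $A(x)\le C|b|\epsilon^{k-2}$ for every $x$. The argument following (12) gives the claim.

(b) Since $r(\delta)\ge3$, all networks $c+\theta\delta$ have the same equilibrium and the same stable Jacobian $\mathsf J$. Choose a positive definite $\Gamma$ with $\mathsf J^\top\Gamma+\Gamma\mathsf J=-I$, and put $W=(1+\xi^\top\Gamma\xi)^j$.

On $|\xi|\le\Omega^{1/4}$, the drift of $\xi$ is $\mathsf J\xi+O(1)$. Taylor's formula therefore bounds the generator applied to $W$ by $C-W/C$. If $t^*$ is the exit time from this region, Dynkin's formula gives

$$\sup_t\mathbf E^\theta[W(\xi_t);\,t<t^*]\le C,\qquad\Pr(t^*\le\mathsf n\Delta)\le C\mathsf n\,\Omega^{-j/2}.$$

For large $j$, the exit probability is negligible. By (11), the sum in (12) over $\mathsf n$ steps is then at most $C\mathsf n\Delta\rho^2$. Lemma 1 bounds this by $C\mathsf n\,\Omega^{2-r(\delta)}$, and the argument following (12) completes the proof. ∎
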